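# Compactly epi-Lipschitzian constraint sets at abnormal points

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard criteria for a constraint set to be compactly epi-Lipschitzian (CEL) require that there be no abnormal multiplier. We study the opposite case in infinite-dimensional Banach spaces. For finitely many $C^2$ constraints, the CEL property at an abnormal point forces the Hessian of some nonzero multiplier to have finite Morse index or coindex. If all these Hessians have infinite rank, we obtain a necessary and sufficient condition. For one equation $f=0$, it says that the point is a minimally degenerate saddle of $f$ or $-f$ of finite positive index.

We also find the exact condition under which the CEL property survives all perturbations that vanish to order $k$. This is done for finitely many $C^k$ constraints in any Banach space, and for closed multifunctions from a weakly compactly generated Asplund space to an Asplund space. For finitely many smooth constraints, such stability can occur at an abnormal point if and only if the space has a separating polynomial. It can occur with $k=2$ if and only if the space is isomorphic to a Hilbert space.

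## 1. Introduction

Rockafellar [19] singled out the sets that are locally epigraphs of Lipschitz functions. Borwein and Strojwas [7] enlarged this class as follows. A closed subset $C$ of a Banach space $X$ is *compactly epi-Lipschitzian* (CEL) at $\bar x\in C$ when, for some $\gamma>0$, some neighbourhood $U$ of $\bar x$ and some compact set $H$,
$$C\cap U+t\gamma B_X\subset C-tH\qquad(0<t\le\gamma).\tag{1}$$
In the calculus of normal cones this property substitutes for finite dimension. Ioffe [13] described it in dual terms, the convex case is settled in [6], and its sequential counterpart is studied in [18].

Jourani [14, Theorem 4.1] considered $C=\{x\in B:g(x)\in A\}$, with $A$ and $B$ CEL and $g$ strongly compactly Lipschitzian. He proved an alternative: either the system has a nonzero multiplier at $\bar x$, or $C$ is CEL there. Nothing is asserted in the first, *abnormal*, case, where both outcomes occur. For $y,z\in\ell^2$ and $s,t\in\mathbb R$, consider
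$$\|y\|^2=t^2-s^4,\qquad \|y\|^2=t^2+s^4,\qquad \|y\|^2=\|z\|^2 .$$
We shall see that only the first equation defines a set that is CEL at the origin. This suggests three questions.

*Which abnormal points are CEL points?*

*What is the weakest condition of a given order that guarantees the CEL property?*

*In which spaces can such a condition hold at an abnormal point?*

For finitely many $C^2$ constraints, the first question is governed by the Morse index. Theorem 4.1 gives a finite index obstruction with no regularity assumption. When the Hessians of the nonzero multipliers have infinite rank, Theorem 4.2 gives an exact criterion, and Theorem 4.3 turns it into a classification for one constraint.

Theorem 4.4 answers the second question at every order. It covers finitely many smooth constraints in any Banach space. It also covers nonsmooth constraints between Asplund spaces when $X$ is weakly compactly generated (WCG). Theorem 4.5 makes the answer explicit at order two for finite systems of equations. Corollary 4.1 answers the third question for finitely many smooth constraints.

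Several ideas come from other subjects. Multipliers of finite index appear in the optimality conditions of Agrachev and Sarychev [1] and Arutyunov [2], and 2-regularity is taken from Avakov [3]. Our saddles are a pointwise version of Kirwan's minimally degenerate critical sets [15]. Theorem 4.4 follows the pattern of the theorems on sufficiency of jets [5,16], and Gfrerer [10,11] used related perturbations and higher order conditions for metric subregularity. Those results concern optimality, topological type or error bounds. To our knowledge, the CEL property at abnormal points has not been characterized before.

## 2. Notation and preliminaries

The spaces $X$ and $Y$ are real Banach spaces, and **$X$ is infinite-dimensional**. The reference point is $\bar x=0$, and mappings need only be defined near it. Closed unit balls are written $B_X,B_L,\dots$. For a subspace $L$ we put $\|x^*\|_L=\sup_{u\in B_L}\langle x^*,u\rangle$. A closed subspace of finite codimension is called *cofinite*.

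The Fréchet normal cone $N(C,x)$ consists of the $x^*$ such that $\langle x^*,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in C$. For convex sets it is the usual normal cone.

**Definition 2.1.** A *$C^k$ system* is a pair $(g,A)$, where $g:X\to\mathbb R^m$ is of class $C^k$, $A\subset\mathbb R^m$ is closed and convex, and $g(0)=0\in A$. Its feasible set is $C=g^{-1}(A)$. A *multiplier* at $x\in C$ is a $\lambda\in N(A,g(x))$ with $\lambda g'(x)=0$. The point $x$ is *abnormal* if it has a nonzero multiplier, and *qualified* otherwise.

We denote by $\Lambda$ the cone of multipliers at $0$, and put
$$D=g'(0),\qquad K=\ker D,\qquad Q=g''(0),\qquad Q(h)=Q(h,h).$$

The *index* of a continuous quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. Its *coindex* is the index of the opposite form. The index is finite exactly when the form is nonnegative on a cofinite subspace. Hence a form of infinite rank has infinite index or infinite coindex.

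A form is *Legendre* if it is at least $c\|h\|^2$ on a cofinite subspace, for some $c>0$. A space that carries such a form is isomorphic to a Hilbert space. A continuous polynomial $p$ is *separating* if $p(0)=0$ and $\inf_{\|x\|=\rho}p(x)>0$ for some $\rho>0$.

For a multifunction $F:X\rightrightarrows Y$ with closed graph $G$, we write $C=F^{-1}(0)$. A system corresponds to $F=g-A$, and then
$$N\big(G,(x,g(x)-a)\big)=\{(\lambda g'(x),-\lambda):\lambda\in N(A,a)\}.\tag{2}$$
If $r$ is of class $C^1$, a change of variables shows that
$$(x^*,y^*)\in N(G,(x,y))\iff (x^*-y^*r'(x),y^*)\in N\big(\operatorname{Gr}(F+r),(x,y+r(x))\big).\tag{3}$$

We shall use the following known results.

**Theorem 2.1** (extremal principle [18, Theorem 2.20]). *Let $G_1,G_2$ be closed subsets of an Asplund space and let $z\in G_1\cap G_2$. Suppose that $G_1\cap(G_2+b_n)\cap U=\emptyset$ for a neighbourhood $U$ of $z$ and a sequence $b_n\to0$. Then there are $z_n^i\in G_i$ tending to $z$ and $\xi_n^i\in N(G_i,z_n^i)$ with $\|\xi_n^1\|=1$ and $\|\xi_n^1+\xi_n^2\|\to0$.*

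**Theorem 2.2** (Bárány [4]). *If $e\in\mathbb R^m$ lies in the convex cone generated by each of $G_1,\dots,G_m$, then $e=\sum\alpha_ie_i$ for some $e_i\in G_i$ and $\alpha_i\ge0$.*

**Theorem 2.3** (see [8,9]).

1. *$X^*$ contains a weak-star null sequence of unit vectors.*
2. *In the dual of a WCG space, every point in the weak-star closure of a bounded set is the weak-star limit of a sequence from that set.*
3. *A Banach space with a separating polynomial is reflexive, and hence WCG.*

## 3. Admissible subspaces

Call a finite-dimensional subspace $L$ *admissible* for a closed set $C\ni0$, with constant $M$, if
$$C\cap\big(x+v+M\|v\|B_L\big)\ne\emptyset\tag{4}$$
for all sufficiently small $x\in C$ and $v\in X$. The next fact is essentially known [7,13].

**Proposition 3.1.** *$C$ is CEL at $0$ if and only if it has an admissible subspace. In that case, for $x\in C$ near $0$,*
$$\|x^*\|\le M\|x^*\|_L\qquad\text{for all }x^*\in N(C,x).\tag{5}$$

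**Proof.** Clearly (4) gives (1), with $H$ a ball of $L$. Conversely, choose a finite set $H_0$ with $H\subset H_0+\frac\gamma2B_X$, and let $L$ be its span. Applying (1) with $t=\|v\|/\gamma$, we get
$$x+v+u_1=x_1+v_1,\qquad x_1\in C,\quad u_1\in tH_0,\quad \|v_1\|\le\|v\|/2.$$
Repeat with $(x_1,v_1)$. The increments are bounded by a geometric series of sum $O(\|v\|)$. So the points $x_j$ stay in $U$ and converge to $x+v+\sum u_j\in C$.

For (5), apply (4) to $tv$ and let $t\downarrow0$ in the definition of a Fréchet normal. ∎

The first lemma locates the obstruction to (4).

**Lemma 3.1.** *Let $F$ have closed graph $G$. Assume that $X$ and $Y$ are Asplund, or that $F=g-A$ for a $C^1$ system. Let $z_0\in G$, let $L$ be finite-dimensional, and put $B=(v+RB_L)\times\{w\}$, where $v\in X$, $w\in Y$ and $R\ge0$.*

*If $G\cap(z_0+B)=\emptyset$, then there are points $(x_n,y_n)\in G$ converging to a point of $z_0+[0,1]B$, and normals $(x_n^*,y_n^*)\in N(G,(x_n,y_n))$, such that*
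$$\|x_n^*\|+\|y_n^*\|=1,\qquad \liminf_n\big(\langle x_n^*,v\rangle+\langle y_n^*,w\rangle-R\|x_n^*\|_L\big)\ge0.\tag{6}$$

**Proof.** Since $B$ is compact, there is a largest $s\in[0,1]$ for which $G$ meets $z_0+sB$, and $s<1$. Let $z$ be a common point. As $B$ is convex, $G$ misses $z+\tau B$ for $0<\tau\le1-s$. In particular $0\notin B$, so $\Gamma=\mathbb R_+B$ is a closed convex cone.

For $b\in B$ and small $\tau>0$, the set $z+\tau b+\Gamma$ misses $G$ in a fixed neighbourhood of $z$. In the Asplund case, apply Theorem 2.1 to $G$ and $z+\Gamma$. Normals to the second set are nonpositive on $B$, which gives (6).

For a system, argue in the finite-dimensional space $z_0+(L+\mathbb Rv)\times\mathbb R^m$. By (2), the normals found there extend to normals to $G$ of norm at least one. Normalizing them preserves (6). ∎

The second lemma shows that sets of large codimension are removable.

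**Lemma 3.2.** *Let $L$ be finite-dimensional, and let $S$ be a closed set such that $S+L+\mathbb Rv$ has empty interior for every $v$. Suppose that*

1. *every point of $C$ near $0$ is a limit of points of $C\setminus S$;*
2. *(4) holds for all small $x\in C$ and $v\in X$ for which $x+[0,1](v+M\|v\|B_L)$ misses $S$.*

*Then $L$ is admissible.*

**Proof.** Fix small $x\in C$ and $v\in X$. Take $x'\in C\setminus S$ close to $x$, and then a very small $v'$ with $x'+v'\notin S+L+\mathbb Rv$. Since $S$ is closed, assumption 2 gives $x''\in C\cap(x'+v'+M\|v'\|B_L)$.

This point also lies outside $S+L+\mathbb Rv$, so (4) holds for $(x'',v)$. Now let $x''\to x$ and use the compactness of $B_L$. ∎

## 4. Main results

We begin with an obstruction that holds for every $C^2$ system.

**Theorem 4.1.** *Let $(g,A)$ be a $C^2$ system for which $0$ is abnormal and $C$ is CEL at $0$. Then either*

(a) *$\lambda Q$ has finite index for some $\lambda\in\Lambda\setminus\{0\}$, or*

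(b) *$\lambda Q$ has finite coindex for every $\lambda\in\Lambda$.*

Thus, if $\lambda Q$ has infinite index and coindex for every nonzero multiplier, the qualification condition of [14] is necessary as well as sufficient.

**Theorem 4.2.** *Let $(g,A)$ be a $C^2$ system such that $\lambda Q$ has infinite rank for every $\lambda\in\Lambda\setminus\{0\}$. A finite-dimensional subspace $L$ is admissible if and only if*

(i) *the qualified points are dense in $C$ near $0$, and*

(ii) *for some $M$, one has $\|\lambda g'(x)\|\le M\|\lambda g'(x)\|_L$ for all $x\in C$ near $0$ and all $\lambda\in N(A,g(x))$.*

For one constraint these conditions can be solved completely. Let $f:X\to\mathbb R$ be of class $C^2$, with $f(0)=0$ and $f'(0)=0$. We call $0$ a *minimal saddle of index $n$* of $f$ if $f''(0)$ is negative definite on some subspace $L$ of finite dimension $n$, and
$$f(x)\ge0\quad\text{for all }x\text{ near }0\text{ such that }f'(x)|_L=0.$$
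The number $n$ is then the index of $f''(0)$. The case $n=0$ is that of a local minimum.

**Theorem 4.3.** *Let $f$ be as above, with $f''(0)$ of infinite rank.*

(i) *$\{f=0\}$ is CEL at $0$ if and only if $0$ is a minimal saddle of $f$ or of $-f$ of some index $n\ge1$.*

(ii) *$\{f\le0\}$ is CEL at $0$ if and only if the condition in (i) holds or $0$ is a local maximum of $f$.*

*When the condition in (i) holds, $n$ is the least dimension of an admissible subspace for either set.*

**Remark 1.** The proof shows that the saddle condition may be tested on any maximal negative subspace. This settles the three examples of the introduction. The rank assumption cannot simply be dropped, since every closed subset of $\ell^2$ is the zero set of a $C^\infty$ function whose first two derivatives vanish on it. Theorems 4.2 and 4.3 make no claim about Hessians of finite rank.

**Remark 2.** Let $a,b$ be $C^2$ functions with $a(0)=b(0)=0$. The set $\{(x,t):a(x)\le t\le b(x)\}$ is CEL at the origin exactly when $\{a-b\le0\}$ is. Indeed, in (4) one projects $L$ to $X$, or adds the $t$-axis to it. So Theorem 4.3 decides the intersection of two smooth domains with opposite normals, provided $(a-b)''(0)$ has infinite rank. This situation is excluded from [14, Theorem 4.2].

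We turn to the second question. A mapping $r$ of class $C^k$ is *$k$-flat* if $r(0),r'(0),\dots,r^{(k)}(0)$ all vanish. We call $F$ *$k$-stably CEL* if $(F+r)^{-1}(0)$ is CEL at $0$ for every $k$-flat $r$. For a $C^k$ system with $A$ fixed, this means that the Taylor polynomial of order $k$ of $g$ guarantees the CEL property.

**Theorem 4.4.** *Let $k\ge1$, and let $F:X\rightrightarrows Y$ have closed graph $G$, with $0\in F(0)$. Assume either that*

(α) *$X$ and $Y$ are Asplund and $X$ is WCG, or*

(β) *$F=g-A$ for a $C^k$ system, $X$ being arbitrary.*

*Then $F$ is $k$-stably CEL if and only if the following two conditions hold.*

$(N_k)$ $\displaystyle\liminf_{x\to0,\,x\ne0}\|x\|^{-k}d(0,F(x))=0$.

$(Q_k)$ *There are a finite-dimensional subspace $L$ and $c>0$ such that*
$$\|x^*\|_L\ge c\big(\|x^*\|+\|x\|^{k-1}\|y^*\|\big)$$
*whenever $0<\|x\|\le c$, $y\in F(x)$, $\|y\|\le c\|x\|^k$ and $(x^*,y^*)\in N(G,(x,y))$.*

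**Remark 3.** Case (α) involves no Lipschitz or compactness assumption on $F$. The hypotheses of [14, Theorem 4.1(b)] persist under 1-flat perturbations. In the spaces of case (α) they are therefore a special case of $(N_1)$ and $(Q_1)$.

For equations, the condition of order two can be read from Morse indices. Let $A=\{0\}$, so that $\Lambda=D(X)^\perp$. For $h\in K$, let $q(h)$ be the orthogonal projection of $Q(h)$ on $\Lambda$. Following [3], we call $g$ *strongly 2-regular* if, for some $c>0$,
$$\|\lambda Q(h,\cdot)\|_K\ge c|\lambda|\quad\text{for all }\lambda\in\Lambda\text{ and all unit }h\in K\text{ with }|q(h)|\le c.$$
We also put
$$\mathcal H=\{h\in K:\ \lambda Q(h)\le0\text{ for every }\lambda\in\Lambda\text{ such that }\lambda Q\text{ has finite index}\}.$$

**Theorem 4.5.** *For a $C^2$ system $(g,\{0\})$ that is abnormal at $0$, the following are equivalent.*

(a) *The system is 2-stably CEL.*

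(b) *$C$ is CEL at $0$ and $g$ is strongly 2-regular.*

(c) *Some $\lambda Q$ with $\lambda\in\Lambda$ is Legendre, $\mathcal H\ne\{0\}$, and $\lambda Q(h,\cdot)|_K\ne0$ for all $h\in\mathcal H\setminus\{0\}$ and $\lambda\in\Lambda\setminus\{0\}$.*

**Remark 4.** The cone $\mathcal H$ cannot be replaced by the zeros of $q$. On $\ell^2\times\ell^2\times\mathbb R$, the mapping $(\|y\|^2-t^2,\ \|z\|^2-t^2)$ is strongly 2-regular and has a Legendre multiplier. Its zero set is not CEL at $0$, because (c) fails for $h=(0,0,1)$ and $\lambda=(1,-1)$. In contrast, $(\|y\|^2-2t^2+s^2,\ \|z\|^2-2s^2+t^2)$ satisfies (c) on $\ell^2\times\ell^2\times\mathbb R^2$.

**Corollary 4.1.** *Consider the $C^k$ systems on $X$ that are abnormal at $0$ and $k$-stably CEL.*

(i) *There is none with $k=1$.*

(ii) *There is one with $k=2$ if and only if $X$ is isomorphic to a Hilbert space.*

(iii) *There is one for some $k$ if and only if $X$ has a separating polynomial.*

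Nonreflexive spaces have no separating polynomial, and neither have $\ell^p$ and $L^p[0,1]$ when $p$ is not an even integer [8,17]. For smooth systems on these spaces, no condition on finitely many derivatives at the point improves on the qualification condition of [14].

## 5. Proofs of Theorems 4.1–4.3

Let $(g,A)$ be a $C^2$ system. Put $P=\mathbb R_+A+D(X)$, a convex cone whose polar is $\Lambda$. Let $T$ be the contingent cone of $C$ at $0$, that is, the set of limits of $x_n/t_n$ with $x_n\in C$ and $t_n\downarrow0$. Taylor's formula gives
$$\mu Dz\le0,\qquad\lambda Q(z)\le0\qquad(z\in T,\ \mu\in N(A,0),\ \lambda\in\Lambda).\tag{7}$$
If $L$ is admissible for $C$, rescaling and compactness show that $T$ satisfies (4) for all $x\in T$ and $v\in X$. Hence $T\neq\{0\}$, and (5) holds at every point of $T$.

**Lemma 5.1.** *Let $L$ be admissible with constant $M$. Let $h\in K$ satisfy $Q(h)\in\operatorname{cl}P$ and $\lambda Q(h,\cdot)|_K\ne0$ for all $\lambda\in\Lambda\setminus\{0\}$. Then*
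$$\|\mu D+\lambda Q(h,\cdot)\|\le M\|\mu D+\lambda Q(h,\cdot)\|_L$$
*for all $\mu\in N(A,0)$ and all $\lambda\in\Lambda$ with $\lambda Q(h)=0$.*

**Proof.** It suffices to show that $h\in T$. Indeed, by (7) the function $\mu D+\frac12\lambda Q$ then attains its maximum over $T$ at $h$, so its derivative lies in $N(T,h)$.

The argument is the usual one for 2-regular directions. By separation, $Q(h,K)-P=\mathbb R^m$. Represent the basis vectors and their opposites in this way, and take nonnegative combinations. We obtain continuous positively homogeneous maps $v(\xi)\in K$, $w(\xi)\in X$ and $a(\xi)$ such that
$$2Q(h,v(\xi))+Dw(\xi)-a(\xi)=\xi\qquad(\xi\in\mathbb R^m).$$
Here $a(\xi)$ lies in a finitely generated subcone of $\mathbb R_+A$.

Given a small $\varepsilon>0$, choose $w_0\in X$ and $a_0\in\mathbb R_+A$ with $|Q(h)+Dw_0-a_0|<\varepsilon/2$. Put
$$x_t(\xi)=t(h+v(\xi))+\tfrac12t^2(w_0+w(\xi)).$$
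Then $2t^{-2}g(x_t(\xi))-a_0-a(\xi)=\xi+\eta_t(\xi)$, where $\eta_t$ is continuous. For small $t$ and $|\xi|\le\varepsilon$,
$$|\eta_t(\xi)|\le\varepsilon/2+O(\varepsilon^2)+o(1)\le\varepsilon .$$
Brouwer's theorem gives $\xi$ in this ball with $\xi+\eta_t(\xi)=0$. For small $t$, convexity yields $g(x_t(\xi))=\frac12t^2(a_0+a(\xi))\in A$. Thus $\limsup_{t\downarrow0}d(th,C)/t=O(\varepsilon)$, and so $h\in T$. ∎

**Proof of Theorem 4.1.** Suppose that (a) and (b) both fail. We claim that
$$Q(V)-P=\mathbb R^m\quad\text{for every cofinite }V.\tag{8}$$
The set $Q(V)\cup(-P)$ generates $\mathbb R^m$ as a convex cone. Otherwise some $\lambda\in\Lambda\setminus\{0\}$ would have $\lambda Q\ge0$ on $V$, and (a) would hold. A finite-dimensional subspace $V_1\subset V$ already has this generating property.

Repeat this in the $Q$-orthogonal complement of $V_1$ in $V$, which is cofinite, and continue. We obtain mutually $Q$-orthogonal subspaces $V_1,\dots,V_m$ with the same property. Theorem 2.2, applied to the sets $Q(V_i)\cup(-P)$, gives (8).

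Let $L$ be admissible and put $V=\{h\in K:Q(h,L)=0\}$. Let $\lambda_0\in\Lambda$ be such that $\lambda_0Q$ has infinite coindex. Denote by $e_1,\dots,e_{2m}$ the basis vectors of $\mathbb R^m$ and their opposites. By (8), we can choose mutually $Q$-orthogonal $h_0,\dots,h_{2m}\in V$ with
$$\lambda_0Q(h_0)>0,\qquad Q(h_i)\in e_i+P\quad(i\ge1).$$

Put $h=sh_0+h_1+\dots+h_{2m}$. Then $Q(h)\in P$ for $s=0$, while $Q(h)\notin\operatorname{cl}P$ for large $s$. Fix $s$ so that $Q(h)$ is a boundary point of $\operatorname{cl}P$. There is then $\lambda\in\Lambda\setminus\{0\}$ with $\lambda Q(h)=0$.

For every $\lambda'\in\Lambda\setminus\{0\}$, some $i\geq1$ satisfies $\lambda'Q(h,h_i)\le\langle\lambda',e_i\rangle<0$. So Lemma 5.1 applies, and $\lambda Q(h,\cdot)\ne0$. But this functional vanishes on $L$, contradicting the lemma with $\mu=0$. ∎

**Lemma 5.2.** *Under the rank assumption of Theorem 4.2, for each integer $d$ there is $\rho>0$ with the following property. The set $S$ of abnormal points in $\rho B_X$ is closed, and $S+E$ has empty interior for every subspace $E$ with $\dim E\le d$.*

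**Proof.** Closedness follows from that of the graph of $N(A,\cdot)$.

Fix a unit $\lambda_0\in\Lambda$ and put $n=m+d+1$. Choose $v_1,\dots,v_n$ such that the functionals $\lambda_0Q(v_i,\cdot)$ are independent. Let $Z$ be their common kernel, write $X=Z\oplus W$, and let $\Pi$ be the projection on $Z$. By the implicit function theorem, the solutions $(x,\lambda)$ near $(0,\lambda_0)$ of
$$\lambda g'(x)v_i=0\qquad(1\le i\le n)$$
have the form $x=z+\theta(z,\lambda)$, where $z\in Z$ and $\theta$ is a $W$-valued map of class $C^1$.

Unit multipliers at points near $0$ are close to the compact set of unit vectors of $\Lambda$. So, for small $\rho$, the set $S$ is a finite union of closed sets $S_j$, each consisting of points of the above form for one choice of $\lambda_0$.

For $z_0\in Z$, the intersection of $S_j+E$ with $z_0+W$ lies in the range of
$$(\lambda,e)\mapsto z_0+\theta(z_0-\Pi e,\lambda)+e-\Pi e,\qquad e\in E.$$
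This is a $C^1$ map of fewer than $\dim W$ variables, so its range is Lebesgue null in $z_0+W$. Hence the $F_\sigma$ set $S_j+E$ has empty interior and is meagre. The same follows for $S+E$. ∎

**Proof of Theorem 4.2.** Take $S$ from Lemma 5.2, with $d=\dim L+1$.

Suppose that $L$ is admissible. Since $\lambda g'(x)\in N(C,x)$, condition (ii) follows from (5). For $x\in C$ near $0$, choose an arbitrarily small $v$ with $x+v\notin S+L$. The point given by (4) is qualified, which proves (i).

Conversely, assume (i) and (ii), and let $M'>M$. Suppose that (4), with constant $M'$, fails for some small $x\in C$ and $v$. Apply Lemma 3.1 with $z_0=(x,0)$, $w=0$ and $R=M'\|v\|$. Passing to the limit in (2) and (6), we find
$$z\in C\cap\big(x+[0,1](v+RB_L)\big),\qquad \lambda\in N(A,g(z))\setminus\{0\},$$
with $\|\lambda g'(z)\|\ge M'\|\lambda g'(z)\|_L$. By (ii) this forces $\lambda g'(z)=0$, that is, $z\in S$. Lemma 3.2 now shows that $L$ is admissible. ∎

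**Proof of Theorem 4.3.** For both sets, condition (ii) of Theorem 4.2 reads
$$\|f'(x)\|\le M\|f'(x)\|_L\quad\text{at the zeros of }f\text{ near }0.\tag{9}$$

*Step 1: a reduction.* Let $Q=f''(0)$ be negative definite on a finite-dimensional subspace $L_0$. Let $Z$ be the $Q$-orthogonal complement of $L_0$, and $\Pi$ the projection on $Z$ along $L_0$. Near $0$, the equation $f'(x)|_{L_0}=0$ defines a $C^1$ graph $x=z+u(z)$ over $Z$, with $u'(0)=0$.

Put $\varphi(z)=f(z+u(z))$. Then $f'(z+u(z))=\varphi'(z)\Pi$, so $\varphi$ is of class $C^2$ and $\varphi''(0)=Q|_Z$. For $x=z+u(z)+w$ near $0$, with $w\in L_0$, Taylor's formula gives a constant $\kappa$ such that
$$\begin{gathered}\kappa^{-1}\|w\|^2\le\varphi(z)-f(x)\le\kappa\|w\|^2,\\ \|w\|\le\kappa\|f'(x)\|_{L_0},\qquad \|f'(x)\|\le\kappa(\|\varphi'(z)\|+\|w\|).\end{gathered}\tag{10}$$
The saddle condition for $L_0$ says that $\varphi\ge0$ near $0$.

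*Step 2: a minimal saddle of index $n\ge1$ gives the CEL property.* Assume that $\varphi\ge0$, and let $\beta>0$ bound $\|\varphi''\|$ near $0$. For unit $v\in Z$, take $s=-\varphi'(z)v/\beta$ in
$$0\le\varphi(z+sv)\le\varphi(z)+s\varphi'(z)v+\tfrac12\beta s^2.$$
This gives Glaeser's inequality [12], $\|\varphi'(z)\|^2\le2\beta\varphi(z)$, near $0$. Together with (10), it yields (9) with $L=L_0$.

A critical zero of $f$ has the form $z+u(z)$ with $\varphi(z)=0$. Since $Q|_Z$ is nonnegative and nonzero, $\varphi$ is strictly convex near $0$ along some direction. So $z$ is a limit of points $z'$ with $\varphi(z')>0$. As $L_0\ne\{0\}$, (10) provides zeros $z'+u(z')+w$ of $f$ with $w\neq0$ and $w\to0$. These are not critical.

Theorem 4.2 now shows that $L_0$ is admissible for $\{f=0\}$, $\{f\le0\}$ and $\{f\ge0\}$.

*Step 3: (9) bounds the index.* Assume (9). Replacing $f$ by $-f$ if necessary, suppose that $Q$ has infinite coindex. We claim that $Q\ge0$ on $V=\{h:Q(h,L)=0\}$.

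Otherwise there are $Q$-orthogonal $h_\pm\in V$ with $Q(h_\pm)=\pm1$. By the intermediate value theorem, $f$ has zeros $x_t=t(h_++s_th_-)$ with $s_t\to1$ as $t\downarrow0$. Then $f'(x_t)/t\to Q(h_++h_-,\cdot)$. This functional is nonzero and vanishes on $L$, contrary to (9).

Hence $Q$ has index $n\le\dim L$.

*Step 4: (9) forces a minimal saddle.* Apply Step 1 to any maximal negative subspace $L_0$. Then $Q\ge0$ on $Z$. With $L_1=\Pi L$ and $M_1=M\|\Pi\|$, inequality (9) gives
$$\|\varphi'(z)\|\le M_1\|\varphi'(z)\|_{L_1}\quad\text{at the zeros of }\varphi\text{ near }0.\tag{11}$$
Choose $v\in Z$ with $Q(v,L_1)=0$ and $Q(v)=2$.

Suppose that $\varphi$ takes negative values arbitrarily near $0$. Fix $\varepsilon\in\,]0,1[$. Take $\rho$ small and $z_0\in Z$ with $\|z_0\|\le\rho^2$ and $\varphi(z_0)<0$. By Taylor's formula,
$$\varphi(z_0+w+sv)\ge s^2-\varepsilon^2\rho^2\qquad(w\in\rho B_{L_1},\ |s|\le\rho).$$
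On this compact cylinder, consider
$$(w,s)\mapsto\sqrt{\max\{-\varphi(z_0+w+sv),0\}}-\varepsilon\|w\|.$$
This function is positive at the centre and nonpositive on the boundary. An interior maximum gives a point $z_1$ and a number $d\in\,]0,\varepsilon\rho]$ such that
$$\varphi(z_1)=-d^2,\qquad\varphi'(z_1)v=0,\qquad\|\varphi'(z_1)\|_{L_1}\le2\varepsilon d.$$

For small $\rho$, we have $1\le\varphi''(v,v)\le8$ and $\|\varphi''(v,\cdot)\|_{L_1}\le\varepsilon$ on the segment $z_1+[0,2d]v$. So $\varphi$ has a zero $z_2=z_1+\tau v$ with $d/2\le\tau\le2d$, and
$$\varphi'(z_2)v\ge d/2,\qquad\|\varphi'(z_2)\|_{L_1}\le4\varepsilon d.$$
For small $\varepsilon$ this contradicts (11). Thus $\varphi\ge0$ near $0$.

*Step 5: conclusion.* If either set is CEL, Steps 3 and 4 give a minimal saddle of $f$ or $-f$ of index $n\le\dim L$.

If $n=0$, then $0$ is a local extremum and all nearby zeros are critical. By Theorem 4.2(i), $\{f=0\}$ is then not CEL. At a local minimum, $\{f\le0\}$ coincides locally with this set. At a local maximum it is a neighbourhood of $0$, and so is CEL.

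With Step 2, this proves (i) and (ii). Since only one of the index and the coindex is finite, Steps 2 and 3 also give the last assertion. ∎

## 6. Proofs of Theorems 4.4 and 4.5 and of Corollary 4.1

Perturbations have to be built without bump functions on $X$.

**Lemma 6.1.** *Let $x_n\to0$, with $t_n=\|x_n\|>0$. Let $b_n\in Y$, and let $T_n:X\to Y$ be bounded operators of rank at most one, such that*
$$\varepsilon_n:=t_n^{-k}\|b_n\|+t_n^{1-k}\|T_n\|\to0.$$
*Then some $k$-flat $r$ satisfies $r(x_n)=b_n$ and $r'(x_n)=T_n$ along a subsequence.*

**Proof.** We select and relabel the terms inductively so that $\varepsilon_n\le2^{-n}$ and $t_n<t_{n-1}/3$, and so that there is $\ell_n\in X^*$ with
$$\|\ell_n\|\le\tfrac54,\qquad\ell_n(x_n)\ge\tfrac34t_n,\qquad|\ell_n(x_j)|>2t_n\quad(j<n).$$
To do this, fix $\ell$ of norm $\frac14$ that vanishes at none of the points already selected. Put $\ell_n=\ell_n^0+\theta\ell$, where $\ell_n^0$ is a unit functional norming the next candidate. The values $\theta\in[0,1]$ that violate the last requirement have measure at most $4t_n\sum_{j<n}|\ell(x_j)|^{-1}$. This is less than one for a sufficiently late candidate.

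Write $T_n=m_n(\cdot)e_n$, with $\|m_n\|=1$ and $\|e_n\|=\|T_n\|$. Choose $\chi,\omega\in C_c^\infty(\mathbb R)$ such that $\chi=1$ near $[\frac34,\frac54]$, $\chi=0$ outside $[\frac12,\frac32]$, and $\omega(s)=s$ near $0$. Set
$$r_n(x)=\chi\Big(\frac{\ell_n(x)}{t_n}\Big)\Big[b_n+t_n\,\omega\Big(\frac{m_n(x-x_n)}{t_n}\Big)e_n\Big].$$
This map has the required value and derivative at $x_n$. It vanishes near $0$ and near every other $x_j$. Its derivatives of order at most $k$ are uniformly $O(\varepsilon_n)$. So $r=\sum r_n$ has the required properties. ∎

**Proof of Theorem 4.4.** By (3), conditions $(N_k)$ and $(Q_k)$ are preserved by $k$-flat perturbations, possibly with a smaller $c$.

*Sufficiency.* It is therefore enough to show that $C$ is CEL. We first prove that $0$ is not isolated in $C$.

By $(N_k)$ there is $(x,y)\in G$ with $t=\|x\|>0$ and $\|y\|\le\varepsilon t^k$, where $t$ and $\varepsilon$ are as small as we wish. Suppose that $C$ misses $x+\frac t2B_L$. Apply Lemma 3.1 with $z_0=(x,y)$, $v=0$, $w=-y$ and $R=t/2$. For large $n$ we have $\|x_n\|\ge t/3$, and $(Q_k)$ applies at $(x_n,y_n)$. The expression in (6) is then at most
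$$\varepsilon t^k-\tfrac12ct(t/3)^{k-1}<0,$$
a contradiction. Thus $0$ is not isolated.

Now put $M=2/c$, and suppose that (4) fails for small $x\in C$ and $v$, with $0\notin x+[0,1](v+M\|v\|B_L)$. Lemma 3.1, with $w=0$ and $R=M\|v\|$, gives $(x_n,y_n)\to(z,0)$ with $z\ne0$. By $(Q_k)$, the expression in (6) is eventually at most
$$-\|v\|\big(\|x_n^*\|+\|x_n\|^{k-1}\|y_n^*\|\big).$$
This stays away from zero, a contradiction. Lemma 3.2, with $S=\{0\}$, shows that $C$ is CEL.

*Necessity when $X$ is WCG.* Condition $(N_k)$ holds because a CEL point is not isolated. Suppose that $(Q_k)$ fails. Let $\Gamma_j$ be the set of first components of the normals $(x^*,y^*)\in N(G,(x,y))$ with
$$0<\|x\|\le1/j,\qquad\|y\|\le\|x\|^k/j,\qquad\|x^*\|+\|x\|^{k-1}\|y^*\|=1.$$
Each $\Gamma_j$ has $0$ in its weak-star closure. Apply Theorem 2.3(2) to $\bigcup_j\Gamma_j\times\{1/j\}$ in the dual of $X\times\mathbb R$. We obtain normals $(x_n^*,y_n^*)$ at points $(x_n,y_n)\in G$ such that, with $t_n=\|x_n\|>0$,
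$$t_n\to0,\quad y_n=o(t_n^k),\quad\|x_n^*\|+t_n^{k-1}\|y_n^*\|=1,\quad x_n^*\xrightarrow{w^*}0.\tag{12}$$

We show that (12) contradicts stability, in any Banach space. After extracting a subsequence, there are two cases.

*Case 1: $\inf\|x_n^*\|>0$.* Put $T_n=0$.

*Case 2: $\|x_n^*\|\to0$.* Take weak-star null unit vectors $z_n^*\in X^*$. Take also $e_n\in Y$ with $\langle y_n^*,e_n\rangle=1$ and $\|e_n\|=O(t_n^{k-1})$. Put $T_n=\langle x_n^*-z_n^*/n,\cdot\rangle e_n$.

Apply Lemma 6.1 with $b_n=-y_n$. By (3), the functional $x_n^*-y_n^*T_n$ is a Fréchet normal to $(F+r)^{-1}(0)$ at $x_n$. It equals $x_n^*$ in Case 1 and $z_n^*/n$ in Case 2. After normalization these normals are weak-star null, so (5) fails for every $L$.

*Necessity in case (β).* If $\Lambda=\{0\}$, compactness gives $L$ such that $\|\lambda D\|_L$ is bounded away from zero on the unit vectors of $N(A,0)$. This bound persists at nearby points and implies $(Q_k)$.

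Otherwise, fix a unit $\lambda_0\in\Lambda$. We show that $X$ has a separating polynomial. By Theorem 2.3(3), this reduces the proof to the WCG case.

We may replace $g$ by its Taylor polynomial of order $k$. Since (12) is impossible, there is $c>0$ such that
$$\|\lambda g'(x)\|\ge c|\lambda|\|x\|^{k-1}\tag{13}$$
whenever $0<\|x\|\le c$, $a\in A$, $|g(x)-a|\le c\|x\|^k$ and $\lambda\in N(A,a)$. Let $L$ be admissible for $C$, with basis $(u_i)$, and put
$$p(x)=|g(x)|^2+\sum_i(\lambda_0g'(x)u_i)^2 .$$
Then $p(0)=0$. Fix a small $\rho>0$, and suppose that $p(x_n)\to0$ with $\|x_n\|=\rho$.

Outside $C$, the derivative of $d(g(\cdot),A)$ is $\lambda g'(x)$, where $\lambda$ is a unit normal at the projection of $g(x)$ on $A$. So Ekeland's principle and (13) give $x_n'\in C$ with $\|x_n'-x_n\|\to0$. In particular, $g(x_n')\to0$ and $\|\lambda_0g'(x_n')\|_L\to0$.

For small $\varepsilon$ and $\|v\|\le\varepsilon$, choose $u\in M\varepsilon B_L$ with $x_n'+v+u\in C$. Then
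$$0\ge\lambda_0g(x_n'+v+u)\ge\lambda_0g'(x_n')v-\kappa\varepsilon^2-o(1),$$
uniformly in $v$, with $\kappa$ independent of $\varepsilon$. Hence $\limsup\|\lambda_0g'(x_n')\|\le\kappa\varepsilon$ for every small $\varepsilon$. This contradicts (13) with $a=0$. So $p$ is separating. ∎

The last lemma adapts the convexity argument for the joint essential numerical range (compare [20]).

**Lemma 6.2.** *Let $q$ be a continuous quadratic map from an infinite-dimensional Banach space to a Euclidean space.*

(i) *If $|q(h)|\ge c\|h\|^2$ on a cofinite subspace, with $c>0$, then some form $\lambda q$ is Legendre.*

(ii) *Suppose that some $\lambda_0q$ is Legendre. Then $h$ is the weak limit of a sequence with $q(h_n)\to0$ if and only if $\lambda q(h)\le0$ whenever $\lambda q$ has finite index.*

**Proof.** Let $W$ be the intersection, over all cofinite $V$, of the compact sets $\operatorname{cl}\{q(h):h\in V,\ \|h\|=1\}$. It is nonempty. By compactness, $\lambda q$ is Legendre exactly when $\lambda>0$ on $W$.

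Let $e=\sum_{i=1}^p\alpha_ie_i$, with $\alpha_i>0$ and $e_i\in W$, and let $V$ be cofinite. Choose successively mutually $q$-orthogonal unit vectors $h_i\in V$ with $q(h_i)$ close to $e_i$. We may take $h_2,\dots,h_p$ in the kernel of a functional norming $h_1$. Then $v=\sum\sqrt{\alpha_i}\,h_i$ satisfies
$$v\in V,\qquad\sqrt{\alpha_1}\le\|v\|\le\sum\sqrt{\alpha_i},\qquad q(v)\text{ is as close to }e\text{ as we wish}.\tag{14}$$
Under the assumption of (i), this shows that $0\notin\operatorname{co}W$. Separation then proves (i).

In (ii), the space has an equivalent Hilbert norm, and the cone $E=\mathbb R_+\operatorname{co}W$ is closed. Suppose that $h$ satisfies the stated inequalities. If $-q(h)\notin E$, some $\lambda$ is nonnegative on $E$ and has $\lambda q(h)>0$. Adding a small positive multiple of $\lambda_0$ makes $\lambda q$ Legendre, hence of finite index, a contradiction. So $-q(h)\in E$. By (14), there is a bounded orthogonal sequence $v_n$ with $q(v_n)\to-q(h)$; if $q(h)=0$, take $v_n=0$. Then $h+v_n\rightharpoonup h$ and $q(h+v_n)\to0$.

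Conversely, if $h_n\rightharpoonup h$ and $q(h_n)\to0$, then $q(h_n-h)\to-q(h)$. A form of finite index has a nonnegative lower limit along weakly null sequences. This gives the inequalities. ∎

**Proof of Theorem 4.5.** For $h\in K$, choose $w$ with $2Dw=q(h)-Q(h)$, and put $x_t=th+t^2w$. For $\lambda\in\Lambda$ and $\mu\in\mathbb R^m$, we have, as $t\downarrow0$,
$$t^{-2}g(x_t)\to\tfrac12q(h),\qquad t^{-1}(\lambda+t\mu)g'(x_t)\to\mu D+\lambda Q(h,\cdot).\tag{15}$$

(a) ⇒ (b). Condition $(Q_2)$ and (15) give $\|\mu D+\lambda Q(h,\cdot)\|\ge c|\lambda|$ for unit $h\in K$ with $|q(h)|\le c$. The infimum of the left side over $\mu$ is $\|\lambda Q(h,\cdot)\|_K$.

(b) ⇒ (c). Let $L$ be admissible. By strong 2-regularity and Lemma 5.1, every zero $h$ of $q$ satisfies
$$c|\lambda|\|h\|\le M\|\mu D+\lambda Q(h,\cdot)\|_L\qquad(\lambda\in\Lambda,\ \mu\in\mathbb R^m).\tag{16}$$
Apply Ekeland's principle to $|q|$ and use strong 2-regularity again. It follows that unit vectors $h_n\in K$ with $q(h_n)\to0$ are at distance $o(1)$ from zeros of $q$.

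By (16) with $\mu=0$, no such sequence lies in $\{h\in K:Q(h,L)=0\}$. Lemma 6.2(i) therefore gives a Legendre multiplier.

By Lemma 6.2(ii), every $h\in\mathcal H\setminus\{0\}$ is now a weak limit of zeros of $q$. Inequality (16) passes to this limit for all $\mu$, so $\lambda Q(h,\cdot)|_K\ne0$ when $\lambda\ne0$. Finally, (7) shows that $\mathcal H$ contains the nonzero cone $T$.

(c) ⇒ (a). Lemma 6.2(ii), applied to some $h\in\mathcal H\setminus\{0\}$, and (15) give $(N_2)$.

Suppose that $(Q_2)$ fails. As $X$ is isomorphic to a Hilbert space, we obtain sequences as in (12). That is, there are $x_n=t_nh_n$, with $\|h_n\|=1$, and $\nu_n\in\mathbb R^m$ such that
$$g(x_n)=o(t_n^2),\qquad\|\nu_ng'(x_n)\|+t_n|\nu_n|=1,\qquad\nu_ng'(x_n)\rightharpoonup0.$$
We may assume that $t_n\nu_n\to\lambda$ and $h_n\rightharpoonup h$. In norm,
$$\nu_ng'(x_n)=\nu_nD+\lambda Q(h_n,\cdot)+o(1).\tag{17}$$
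Thus $\nu_nD$ is bounded, and $\lambda\in\Lambda$. If $\lambda=0$, then $\nu_nD$ tends weakly to zero in a finite-dimensional space, hence in norm. This contradicts the normalization, so $\lambda\ne0$.

From $g(x_n)=o(t_n^2)$ we get $h_n'\in K$ with $\|h_n'-h_n\|\to0$ and $q(h_n')\to0$. Hence $h\in\mathcal H$. Also $h\ne0$, since a Legendre form has a positive lower limit along weakly null unit sequences. Restricting (17) to $K$ gives $\lambda Q(h,\cdot)|_K=0$, contrary to (c). So $(Q_2)$ holds, and Theorem 4.4 gives (a). ∎

**Proof of Corollary 4.1.** Let a system be $k$-stably CEL, with a unit multiplier $\lambda_0$. It satisfies $(Q_k)$, and we may take $g$ to be its Taylor polynomial of order $k$. The proof of Theorem 4.4 has already produced a separating polynomial.

If $k=1$, condition $(Q_1)$ at a small $x\in K\setminus\{0\}$ contradicts $\lambda_0D=0$.

If $k=2$, then $\lambda_0g'(h)$ vanishes on $L$ for every $h$ in $V=\{h\in K:Q(h,L)=0\}$. So $(Q_2)$ forces $|Q(h)|\ge2c\|h\|^2$ on $V$. By Lemma 6.2(i), $X$ is isomorphic to a Hilbert space.

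Conversely, let $p=p_1+\dots+p_d$ be separating, with $p_j$ homogeneous of degree $j$. Put $k=2\,d!$ and $p_0=\sum p_j^{k/j}$. Then $p_0$ is homogeneous of degree $k$, and $p_0(x)\ge c\|x\|^k$ for some $c>0$. In the Hilbert case, take instead $k=2$ and let $p_0$ be the square of an equivalent Hilbert norm.

Write $X=Z\oplus\mathbb Re$, and define $g(z+te)=p_0(z)-t^k$ and $A=\{0\}$. The origin is abnormal and is not an isolated zero. If $|g(x)|/\|x\|^k$ is small, then $|t|$ is comparable to $\|x\|$. So $|g'(x)e|=k|t|^{k-1}$ dominates a fixed positive multiple of $\|g'(x)\|+\|x\|^{k-1}$. Thus $(N_k)$ and $(Q_k)$ hold with $L=\mathbb Re$, and Theorem 4.4 applies. ∎
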